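\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On absolute convergence of infinite matrix products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
All left infinite products from a bounded set of matrices converge absolutely
if and only if the set lies in the convex hull of a finite LCP set. An
equivalent condition is that the set generate a bounded semigroup on which
$|Ax-x|\le K|BAx-x|$ for some constant $K$. It is also shown that every bounded
LCP set is paracontracting in some norm. As applications, the bounded sets of
diagonal blocks for which Holtz's convergence condition remains sufficient are
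determined, and Vladimirov's conjecture on products built by insertion is
shown to be false, but true if convergence is replaced by absolute convergence.
\end{abstract}

{\footnotesize
\noindent{\bf Key words.} Infinite matrix products, LCP sets, RCP sets, bounded
variation, paracontracting matrices, polytope norms.

\smallskip
\noindent{\bf AMS subject classification.} 15A60, 15A30, 40A20, 93D30\par}

\section{Introduction}

Let $\Sigma\subset\R^{d\times d}$ be a nonempty bounded set, finite or not, and
let $\cS(\Sigma)$ be the semigroup generated by $\Sigma$ and $I$. A {\em path\/}
of $\Sigma$ is a finite or infinite sequence of vectors $x_n=A_nx_{n-1}$ with
$A_n\in\Sigma$. Its {\em length\/} is $\sum_n|x_n-x_{n-1}|$, where $|\cdot|$
denotes the Euclidean norm (and, for matrices, the spectral norm). The set
$\Sigma$ is {\em LCP\/} if all left products $A_n\cdots A_1$ converge, that is,
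if all infinite paths converge. It is {\em RCP\/} if all right products
$A_1\cdots A_n$ converge. It is {\em BV\/} if all left products converge
absolutely, that is, if all paths have finite length.

The basic example of a BV set, which goes back to Daubechies and
Lagarias~\cite{DL}, consists of matrices
\begin{equation}\label{triag}
A=\begin{bmatrix} I_s & B\\ 0 & C\end{bmatrix}
\end{equation}
with bounded blocks $B$ and uniformly contracting blocks $C$. Holtz~\cite{H}
proved that a right product of such matrices converges exactly when
$B_n(I-C_n)^{-1}$ does. If uniform contraction is dropped, this condition can
remain sufficient only if the blocks $C$ form a BV set
(Theorem~\ref{thm:right}). One is thus led to ask which sets are BV.

For finite sets the answer is known. Completing the work of Beyn and
Elsner~\cite{BE}, Vladimirov, Elsner and Beyn~\cite{VEB} proved that a finite
set is LCP if and only if it is BV, and if and only if its elements are
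{\em paracontracting\/} in a common norm, meaning that $\|Ax\|<\|x\|$ whenever
$Ax\ne x$. Vladimirov~\cite{V} showed that, if a finite set is both LCP and RCP,
then its products converge even when each new factor is inserted at an
arbitrary place. He conjectured the same for infinite bounded sets.

This paper treats arbitrary bounded sets, for which LCP no longer implies BV.
The main result, Theorem~\ref{thm:main}, says that every bounded BV set comes
from a finite one: it lies in the convex hull of a finite LCP set. The theorem
also gives a test. A bounded semigroup is BV if and only if
$|Ax-x|\le K|BAx-x|$ for some $K$, all its elements $A$, $B$, and all $x$.
Section~\ref{sec:lcp} extends the paracontraction theorem of~\cite{VEB} to all
bounded LCP sets. Section~\ref{sec:right} finds the exact range of Holtz's
sufficient condition among bounded sets of blocks, disproves Vladimirov's
conjecture, and proves its analogue for absolute convergence.

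The hardest step is the sufficiency of the test. The inequality says that all
paths have uniformly bounded turning. In contrast to self-contractedness
\cite{MP,DDDL,ST}, bounded turning does not make an individual curve
rectifiable, as the von Koch curve shows. The proof therefore has to compare
different paths of the same semigroup. It cuts a long product, in boundedly many
stages, into products that stay near a single projection; this scheme is modeled
on Simon's factorization forests~\cite{S}. The finite set is obtained from a
polytope norm. Such norms are classical for asymptotically stable
inclusions~\cite{MoP}, and polyhedral Lyapunov functions were found
in~\cite{F} for polytopes of matrices whose paths all converge to common fixed
points.

\section{A test for absolute convergence}

Following~\cite{BE}, call $\Sigma$ {\em $\ell$-paracontracting\/} in a norm
$\|\cdot\|$ if, for some $\gamma\in(0,1]$, every $A\in\Sigma$ satisfies
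\begin{equation}\label{lpc}
\|Ax\|+\gamma\|Ax-x\|\le\|x\|\qquad\text{for all }x\in\R^d.
\end{equation}
Inequality~(\ref{lpc}) is inherited, with the same norm and the same $\gamma$,
by products, convex combinations and limits. Summing it along a path bounds the
length of the path by a constant times $|x_0|$.

\begin{theorem}\label{thm:main}
For a bounded set $\Sigma\subset\R^{d\times d}$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Sigma$ is BV.
\item[\rm(b)] The semigroup $\cS=\cS(\Sigma)$ is bounded and, for some $K$,
\begin{equation}\label{test}
|Ax-x|\le K\,|BAx-x|\qquad\text{for all }A,B\in\cS,\ x\in\R^d.
\end{equation}
\item[\rm(c)] $\Sigma$ is $\ell$-paracontracting in a norm whose unit ball is
a polytope.
\item[\rm(d)] $\Sigma$ is contained in the convex hull of a finite LCP set.
\item[\rm(e)] For some $\alpha>0$, the set
$\Sigma_\alpha:=\{A+\Delta(A-I): A\in\Sigma,\ |\Delta|\le\alpha\}$ is LCP.
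\end{itemize}
\end{theorem}

Two known results are used in the proof: a bounded LCP set generates a bounded
semigroup~\cite{BW}, and a finite LCP set is BV~\cite{VEB}.

\begin{proof}
{\em Step 1: {\rm(a)} holds if and only if $\Sigma$ is $\ell$-paracontracting
in some norm.} This step is standard (cf.~\cite{BW,BE,VEB}); it is included
because $\Sigma$ may be infinite. The ``if'' part was noted above. Assume~(a),
and let $\nu(x)$ be the supremum of the lengths of the paths starting at $x$.
The function $\nu$ is subadditive and absolutely homogeneous, and
\begin{equation}\label{nu}
\nu(x)\ge|Ax-x|+\nu(Ax),\qquad A\in\Sigma.
\end{equation}
So $V:=\{x:\nu(x)<\infty\}$ is an invariant subspace, and $\nu\le c|\cdot|$ on
$V$ for some $c$. Put $b:=\sup_{A\in\Sigma}|A|$.

Let $x\notin V$. If all finite paths from $x$ that stay outside $V$ had length
at most $1$, then every path from $x$ would have length at most
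$1+(1+b+cb)(|x|+1)$, contrary to $x\notin V$. Hence from every point outside
$V$ there is a finite path of length greater than $1$ that ends outside $V$.
Joining such paths would contradict~(a). Thus $V=\R^d$, and, by~(\ref{nu}), the
norm $\|x\|:=|x|+2\nu(x)$ satisfies $\|x\|-\|Ax\|\ge|Ax-x|$. This
gives~(\ref{lpc}).

\smallskip
{\em Step 2: {\rm(a)} implies {\rm(c)}.} Let (\ref{lpc}) hold, and let $\cB$ be
the closed unit ball of $\|\cdot\|$. We claim that for each $p$ with $\|p\|=1$
there is $\theta>1$ such that the point $y=y_p:=\theta p$ satisfies
\begin{equation}\label{cap}
Ay+h\in\conv(\cB\cup\{y\})\qquad\text{whenever }A\in\Sigma,\quad
\|h\|\le\tfrac{\gamma}{2}\|Ay-y\|.
\end{equation}
The directional derivative $D(u):=\inf_{t>0}(\|p+tu\|-1)/t$ is sublinear, hence
continuous, so the set
$$U:=\{u:\|u\|\le2,\ D(u)\le-\gamma/2\}$$
is compact. The open sets $\{u:\|p+tu\|<1\}$ grow as $t\downarrow0$ and cover
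$U$. Fix $t\in(0,1]$ for which this open set contains $U$, and then fix
$\theta>1$ such that
$$\theta\|p+tu\|\le1\quad\text{for all }u\in U,\qquad \theta(1-\gamma t/2)\le1.$$
Take $A$ and $h$ as in~(\ref{cap}). We may assume $\rho:=\|Ap-p\|>0$. Write
$Ay+h=\theta(p+\rho u)$. Then $\|u\|\le2$ and, by~(\ref{lpc}),
$\|p+\rho u\|\le1-\gamma\rho/2$. In particular, $u\in U$. If $\rho\ge t$, then
$Ay+h\in\cB$. If $\rho<t$, then $Ay+h$ lies on the line segment from $y$ to
$\theta(p+tu)\in\cB$. This proves the claim.

The point $p$ lies strictly between $0$ and $y_p$, so it is interior to
$\conv(\cB\cup\{y_p\})$. Also, (\ref{cap}) holds for $-y$ if it holds for $y$.
By compactness of the unit sphere, there is a finite set $Y=-Y$ of points
satisfying~(\ref{cap}) such that $\cB$ lies in the interior of
$\cP:=\conv(\cB\cup Y)$. No point of $\cB$ is then extreme in $\cP$, so
$\cP=\conv Y$ is a polytope.

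Let $\|\cdot\|'$ be the norm with unit ball $\cP$. Choose $\gamma'\in(0,1]$ so
that $\|h\|'\le\gamma'\|z\|'$ implies $\|h\|\le\frac\gamma2\|z\|$. Apply
(\ref{cap}) to the vector $h$ with $\|h\|'=\gamma'\|Ay-y\|'$ that points in the
direction of $Ay$ (in any direction, if $Ay=0$). The result is
\begin{equation}\label{vert}
\|Ay\|'+\gamma'\|Ay-y\|'\le1\qquad\text{for all }y\in Y.
\end{equation}
The left side is convex in $y$, so the inequality holds on all of $\cP$. By
homogeneity, (\ref{vert}) is equivalent to~(\ref{lpc}) for $\|\cdot\|'$ and
$\gamma'$.

\smallskip
{\em Step 3: {\rm(c)} implies {\rm(d)}, and {\rm(d)} implies {\rm(a)}.} Given a
polytope norm and $\gamma$ as in~(c), let $\Pi$ be the set of {\em all\/}
matrices satisfying~(\ref{lpc}). As just seen, it suffices to
impose~(\ref{lpc}) at the vertices of the unit ball. Since the norm is the
maximum of finitely many linear functionals, $\Pi$ is defined by finitely many
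linear inequalities. It is also bounded, hence a polytope. Its vertices
satisfy~(\ref{lpc}), so they form a finite LCP set, and $\Sigma\subset\Pi$.

Conversely, a finite LCP set is BV~\cite{VEB}. By Step~1 it is
$\ell$-paracontracting in some norm, and then so is its convex hull.

\smallskip
{\em Step 4: {\rm(a)} is equivalent to {\rm(e)}.} If $A$ satisfies~(\ref{lpc})
and the induced norm of $\Delta$ is at most $\gamma/4$, then $A+\Delta(A-I)$
satisfies~(\ref{lpc}) with $\gamma/2$ in place of $\gamma$. So (a) implies~(e).
If (e) holds, then $\cS(\Sigma_\alpha)$ is bounded~\cite{BW}, and
$\Sigma_\alpha$ is nonexpansive in the norm
$\|x\|:=\sup\{|Wx|:W\in\cS(\Sigma_\alpha)\}$. Thus $\|Ax+h\|\le\|x\|$ whenever
$A\in\Sigma$ and $|h|\le\alpha|Ax-x|$. Taking $h$ in the direction of $Ax$, as
in Step~2, gives~(\ref{lpc}).

\smallskip
{\em Step 5: {\rm(a)} is equivalent to {\rm(b)}.} If (\ref{lpc}) holds on
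$\Sigma$, then it holds on $\cS$. So $\cS$ is bounded, and, for $A,B\in\cS$,
$$\gamma\|Ax-x\|\le\|x\|-\|Ax\|\le\|x\|-\|BAx\|\le\|BAx-x\|.$$
The converse follows from Theorem~\ref{thm:length} below.
\end{proof}

If $\Sigma$ lies in a polyhedron of matrices, one may intersect $\Pi$ with that
polyhedron. Hence the finite set in~(d) can be chosen nonnegative, stochastic or
symmetric when $\Sigma$ is. For the same reason, the equivalence of (a), (b) and
(d) holds for complex matrices, which form a subspace of $\R^{2d\times2d}$.

\begin{corollary}\label{cor:fix}
If $\Sigma$ is a bounded BV set, then the matrices $A$ in the closure of
$\cS(\Sigma)$ have only finitely many distinct fixed spaces $\ker(I-A)$. In
particular, no infinite set of orthogonal projections is BV.
\end{corollary}

\begin{proof}
The polytope $\Pi$ is a closed semigroup containing $I$ and $\Sigma$. Write
$A\in\Pi$ as a convex combination of some vertices $A_i$ of $\Pi$ with positive
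weights. If $Ax=x$, then~(\ref{lpc}) forces $A_ix=x$ for each $i$. So
$\ker(I-A)=\bigcap_i\ker(I-A_i)$, and there are finitely many such
intersections.
\end{proof}

\section{A length estimate}

\begin{theorem}\label{thm:length}
Let $K,M\ge1$. Let $\cS\subset\R^{d\times d}$ be a semigroup that contains $I$,
satisfies~{\rm(\ref{test})}, and has $|A|\le M$ for all $A\in\cS$. Then every
finite path of $\cS$ satisfies
\begin{equation}\label{chord}
\sum_{j=1}^n|x_j-x_{j-1}|\le\Lambda\,|x_n-x_0|,
\end{equation}
where $\Lambda$ depends only on $d$, $K$ and $M$.
\end{theorem}

Throughout this section, {\em constants}, including those implied by
$O(\cdot)$, depend only on $d$, $K$ and $M$. A {\em projection\/} is any
idempotent matrix. A {\em word\/} is a finite sequence $w=(A_1,\dots,A_n)$ of
{\em letters\/} $A_j\in\cS$, and its {\em product\/} is $A_n\cdots A_1$. A
{\em segment\/} of $w$ is a word $(A_i,\dots,A_j)$ with $i\le j$.

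If $W$ is the product of $w$ and $U$ is the product of a segment, then $W=BUA$
for some $A,B\in\cS$. Since $|Ux-x|\le M|x-Ax|+|UAx-x|$, inequality~(\ref{test})
gives
\begin{equation}\label{seg}
|Ux-x|\le K_1|Wx-x|,\qquad K_1:=(M+1)K.
\end{equation}

Let $\Lambda(w)$ be the least $\Lambda\ge1$ such that (\ref{chord}) holds for
the path $x_j=A_jx_{j-1}$, whatever $x_0$ is. If $w$ is cut into segments
$w_1,\dots,w_m$ with products $W_1,\dots,W_m$, then
\begin{equation}\label{cut}
\Lambda(w)\le\Lambda(W_1,\dots,W_m)\,\max_i\Lambda(w_i),\qquad
\Lambda(W_1,\dots,W_m)\le2Km.
\end{equation}
The first inequality is immediate from the definition. The second holds
because, by~(\ref{test}), every point of a path is within $K|x_n-x_0|$ of $x_0$.

The core of the proof is the case of a word that stays near one projection.

\begin{lemma}\label{lem:core}
There are constants $\varepsilon\in(0,1]$ and $\Lambda_0\ge1$ with the following
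property. If the products of all segments of a word $w$ lie within $\varepsilon$
of one projection $G$, then $\Lambda(w)\le\Lambda_0$.
\end{lemma}

\begin{proof}
The estimates below hold for all sufficiently small $\varepsilon$, with implied
constants independent of $\varepsilon$. Let $w=(A_1,\dots,A_n)$ have product
$W$, and put $H:=I-G$. Then $|G|\le M+1$, and every letter $A$ of $w$ satisfies
\begin{equation}\label{small}
|HA|=O(\varepsilon),\qquad|AH|=O(\varepsilon),\qquad
|Ar|\le\varepsilon|r|\quad\text{for }r\in\ker G.
\end{equation}

{\em Step 1: base points.} We show that for every $x\in\R^d$ there is a point
$p=p(x)$ such that
\begin{equation}\label{base1}
Gp=Gx,\qquad|p-Gx|=O(\varepsilon|x|),\qquad|p-x|=O(|Wx-x|),
\end{equation}
and
\begin{equation}\label{base2}
|Ap-p|\le4K\,|G(Ap-p)|\qquad\text{for every letter $A$ of $w$}.
\end{equation}
Put $v:=Gx$. For each letter $A$, the map $q\mapsto HA(v+q)$ is a contraction
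of $\ker G$. Its fixed point $q_A$ has norm $O(\varepsilon|v|)$. Put
$p_A:=v+q_A$ and $a_A:=Ap_A-p_A$, so that $Ha_A=0$. If $x'$ is any vector with
$Gx'=v$, then $r:=x'-p_A$ lies in $\ker G$, and $Ax'-x'=a_A+Ar-r$. Applying
first $H$ and then $G$ to this identity, and using~(\ref{small}), we get
\begin{equation}\label{fibre}
|x'-p_A|=O(|Ax'-x'|),\qquad
|a_A|\le|G(Ax'-x')|+O(\varepsilon)\,|Ax'-x'|.
\end{equation}
Choose the letter $B$ of $w$ for which $|a_B|$ is least, and put $p:=p_B$. The
first two assertions of~(\ref{base1}) are clear. The third follows
from~(\ref{fibre}), with $A=B$ and $x'=x$, and from~(\ref{seg}).

Now let $A$ be any letter and $z:=Ap-p$. Then $BAp-p=Bz+a_B$. By~(\ref{test}),
the choice of $B$, and~(\ref{fibre}) with $x'=p$,
$$|z|\le K\bigl(|Gz|+\varepsilon|z|+|a_A|\bigr)\le2K|Gz|+O(\varepsilon)|z|.$$
This gives~(\ref{base2}).

\smallskip
{\em Step 2: displacements are almost additive.} Let $x_j=A_jx_{j-1}$ be a
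path. If $x_n=x_0$, the path is constant by~(\ref{test}). Otherwise rescale it
so that $|x_n-x_0|=\varepsilon$. We must show that its length is
$O(\varepsilon)$. With $e_1,\dots,e_d$ the standard basis, put
$$p_0:=p(x_0),\qquad Q:=[\,p(e_1)\ \cdots\ p(e_d)\,],\qquad P:=[\,p_0\ \ Q\,],
\qquad Z_j:=A_jP-P.$$
For $d\times(d+1)$ matrices, $|\cdot|$ will denote the Frobenius norm, so that
(\ref{test}) and (\ref{base2}) can be applied column by column.
By~(\ref{base1}),
$$GQ=G,\qquad|Q-G|=O(\varepsilon),\qquad|p_0-x_0|=O(\varepsilon).$$
If $U$ is the product of a segment of $w$, then $|UG-G|=O(\varepsilon)$ by
hypothesis, and $|Ux_0-x_0|=O(\varepsilon)$ by~(\ref{seg}). So
$|UP-P|=O(\varepsilon)$. Together with~(\ref{base2}), this gives
\begin{equation}\label{Z}
|WP-P|=O(\varepsilon),\qquad|Z_j|=O(\varepsilon),\qquad|Z_j|\le4K|GZ_j|.
\end{equation}

Let $u=(A_{j_1},\dots,A_{j_m})$ be any word formed from letters of $w$, in any
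order and with repetitions allowed. Its product $U$ satisfies
\begin{equation}\label{tele}
UP-P=\sum_{i=1}^mA_{j_m}\cdots A_{j_{i+1}}Z_{j_i}.
\end{equation}
Consequently, if the products of all segments of $u$ are within $\eta$ of $G$,
then
\begin{equation}\label{add}
\Bigl|G(UP-P)-\sum_iGZ_{j_i}\Bigr|\le(M+1)\,\eta\sum_i|Z_{j_i}|.
\end{equation}

We claim that
\begin{equation}\label{add2}
UP-P=\sum_iGZ_{j_i}+O(\varepsilon)\qquad\text{whenever}\quad
\sum_i|Z_{j_i}|\le\sqrt\varepsilon.
\end{equation}
Indeed, let $U'$ be the product of a segment of such a word $u$.
By~(\ref{tele}) applied to that segment, $|U'Q-Q|\le M\sqrt\varepsilon$, so
$|U'G-G|=O(\sqrt\varepsilon)$. By~(\ref{small}) applied to the rightmost factor
of $U'$, $|U'H|=O(\varepsilon)$. Hence (\ref{add}) holds with
$\eta=O(\sqrt\varepsilon)$, and its right side is $O(\varepsilon)$. It remains
to bound $H(UP-P)$. After (\ref{tele}) is multiplied by $H$, its last term is
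$O(\varepsilon)$ by~(\ref{Z}), and each other term is
$O(\varepsilon)|Z_{j_i}|$ by~(\ref{small}). So $H(UP-P)=O(\varepsilon)$, and
(\ref{add2}) follows.

\smallskip
{\em Step 3: displacements cannot cancel.} We show that
\begin{equation}\label{cone}
\Bigl|\sum_{j=1}^nGZ_j\Bigr|\ge c\sum_{j=1}^n|Z_j|
\end{equation}
for a constant $c>0$. Assume that not all $Z_j$ vanish, and put
$Y:=\sum_jGZ_j/\sum_j|Z_j|$. This is a convex combination of the matrices
$GZ_j/|Z_j|$ with $Z_j\ne0$. By Carath\'eodory's theorem, with $N:=d(d+1)+1$,
$$Y=\sum_{i=1}^N\lambda_i\frac{GZ_{k_i}}{|Z_{k_i}|},\qquad
\lambda_i\ge0,\quad\sum_i\lambda_i=1,\quad\lambda_1\ge\frac1N,$$
for some indices $k_i$. Put
$$m_i:=\bigl\lfloor\sqrt\varepsilon\,\lambda_i/|Z_{k_i}|\bigr\rfloor,\qquad
U_1:=A_{k_1}^{m_1},\qquad U:=A_{k_N}^{m_N}\cdots A_{k_1}^{m_1}.$$
Then $\sum_im_i|Z_{k_i}|\le\sqrt\varepsilon$, and
$m_i|Z_{k_i}|=\sqrt\varepsilon\,\lambda_i+O(\varepsilon)$ by~(\ref{Z}). So
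(\ref{add2}) and (\ref{Z}) give
$$|UP-P|\le\sqrt\varepsilon\,|Y|+O(\varepsilon),\qquad
|U_1P-P|\ge\frac{\sqrt\varepsilon}{4KN}-O(\varepsilon).$$
But $|U_1P-P|\le K|UP-P|$ by~(\ref{test}). Therefore
$|Y|\ge1/(4K^2N)-O(\sqrt\varepsilon)$, which proves~(\ref{cone}) with
$c=1/(8K^2N)$.

By hypothesis, (\ref{add}) applies to $w$ itself with $\eta=\varepsilon$. With
(\ref{cone}) and (\ref{Z}), it yields
$c\sum_j|Z_j|\le O(\varepsilon)+O(\varepsilon)\sum_j|Z_j|$. Hence
\begin{equation}\label{sumZ}
\sum_{j=1}^n|Z_j|=O(\varepsilon).
\end{equation}

\smallskip
{\em Step 4: the length of the path.} Put $y_j:=x_j-p_0$. Since
$|x_j-x_0|\le K\varepsilon$, we have $|y_j|=O(\varepsilon)$. Write
$$x_j=P\xi_j+r_j,\qquad\xi_j:=\begin{bmatrix}1\\y_j\end{bmatrix},\qquad
r_j:=(I-Q)y_j.$$
Here $|\xi_j|=O(1)$, and $r_j\in\ker G$ because $GQ=G$. Now
\begin{equation}\label{step}
x_j-x_{j-1}=Z_j\xi_{j-1}+A_jr_{j-1}-r_{j-1}.
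\end{equation}
Multiplying by $I-Q$ gives
$r_j=Qr_{j-1}+(I-Q)(Z_j\xi_{j-1}+A_jr_{j-1})$. Both $Q$ and $A_j$ have norm
$O(\varepsilon)$ on $\ker G$, so $|r_j|\le\frac12|r_{j-1}|+O(|Z_j|)$. Since
$|r_0|=O(\varepsilon)$, estimate~(\ref{sumZ}) gives
$\sum_j|r_j|=O(\varepsilon)$. By~(\ref{step}), the length of the path is
$O(\varepsilon)$.
\end{proof}

From now on $\varepsilon$ is the constant of Lemma~\ref{lem:core}. The next
lemma lets the projection depend on where the segment begins.

\begin{lemma}\label{lem:first}
There is a constant $\Lambda_1\ge1$ with the following property. If
$w=(A_1,\dots,A_n)$ is a word and there are projections $G_1,\dots,G_n$ with
$|A_j\cdots A_i-G_i|\le\varepsilon/2$ for all $i\le j$, then
$\Lambda(w)\le\Lambda_1$.
\end{lemma}

\begin{proof}
Partition the ball of radius $M+1$ in $\R^{d\times d}$ into a constant number
of cells of diameter at most $\varepsilon/2$. It suffices to show that
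$\Lambda(w)\le(4K\Lambda_0)^t$ if the $G_i$ lie in at most $t$ cells. Use
induction on $t$; the case $t=0$ is that of the empty word.

Cut $w$ just before each index $i>1$ for which $G_i$ lies in the cell of $G_1$.
The products of the pieces form a word to which Lemma~\ref{lem:core} applies,
with $G=G_1$. Each piece consists of one letter followed by a word, possibly
empty, whose projections lie in at most $t-1$ cells. Two applications
of~(\ref{cut}) give $\Lambda(w)\le\Lambda_0\cdot4K\cdot(4K\Lambda_0)^{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Let $\sigma_k(W)$ be the $k$th largest singular value of $W-I$, and put
$\sigma_{d+1}(W):=0$. For a word, $\sigma_k$ will refer to its product.
By~(\ref{seg}) and the minimax principle,
\begin{equation}\label{sing}
\sigma_k(u)\le K_1\sigma_k(w)\qquad\text{if $u$ is a segment of $w$}.
\end{equation}
We prove by induction on $k=0,\dots,d$ that there are constants $\delta_k>0$
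and $c_k\ge1$ such that
$$\sigma_{k+1}(w)\le\delta_k\quad\Longrightarrow\quad\Lambda(w)\le c_k.$$
The case $k=d$ is the theorem. For $k=0$, take $\delta_0:=\varepsilon/K_1$ and
apply Lemma~\ref{lem:core} with $G=I$.

Let $k\ge1$. Put $\eta:=\delta_{k-1}/(2K_1)$ and $\tau:=\varepsilon/(8M^2)$.
Choose $N$ so that, among any $N+1$ points of the ball of radius $M$ in $\R^d$,
two are within $\tau\eta$ of each other. Choose $\delta>0$ so that
$$\delta\le\eta,\qquad M\delta/\eta+\delta\le\tau,\qquad
(2M+1)\delta\le\varepsilon/4,$$
and put $\delta_k:=\delta/K_1$.

Let $w$ be a word with product $W$ and $\sigma_{k+1}(w)\le\delta_k$. There is a
subspace $V$ of dimension $d-k$ on which $|Wx-x|\le\delta_k|x|$. Let $E$ be the
orthogonal projection onto $V$, and $F:=I-E$. By~(\ref{seg}),
\begin{equation}\label{fixV}
|UE-E|\le\delta\qquad\text{for the product $U$ of any segment of $w$}.
\end{equation}

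Starting from its first letter, cut $w$ into {\em blocks}, each being the
shortest segment with $\sigma_k>\delta_{k-1}$ that begins right after the
previous block. There may be a remainder, which has $\sigma_k\le\delta_{k-1}$.
The induction hypothesis applies to the remainder, and to each block with its
last letter removed. So, by~(\ref{cut}), the blocks and the remainder all have
$\Lambda\le4Kc_{k-1}$.

Let $U$ be the product of one or more consecutive blocks. By~(\ref{sing}),
$\sigma_k(U)\ge2\eta$. By~(\ref{fixV}), the $k$th singular value of $(U-I)F$ is
at least $\eta$. Since $F$ has rank $k$, this means that
$|(U-I)Fx|\ge\eta|Fx|$ for all $x$. Hence
\begin{equation}\label{err}
\eta|Fx|\le|Ux-x|+\delta|x|.
\end{equation}

Now let $U$ be the product of exactly $N$ consecutive blocks. Take a unit vector
$y_0$, and let $y_1,\dots,y_N=Uy_0$ be its successive images under these
blocks. There are $i<j$ with $|y_j-y_i|\le\tau\eta$, so
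$|Fy_i|\le\tau+M\delta/\eta$ by~(\ref{err}). Write $y_N=U'y_i$, where $U'$ is
the product of the last $N-i$ of the blocks. Then
$$|Fy_N|\le|U'Fy_i|+|(U'E-E)y_i|\le M(\tau+M\delta/\eta)+M\delta\le2M\tau.$$
Thus $|FU|\le2M\tau$. The matrix $G_U:=E+EUF$ is a projection onto $V$; with
respect to $V\oplus V^\perp$ it has the form~(\ref{triag}) with $C=0$. Since
$U-G_U=(UE-E)+FUF$, we have $|U-G_U|\le\delta+2M\tau$. If $U''$ is $I$ or the
product of any segment of $w$, it follows that
$$|U''U-G_U|\le M|U-G_U|+|(U''E-E)G_U|\le2M^2\tau+(2M+1)\delta\le\varepsilon/2.$$

Group the blocks $N$ at a time. By the last estimate, the products of the groups
form a word to which Lemma~\ref{lem:first} applies. Each group has
$\Lambda\le2KN\cdot4Kc_{k-1}$, and so does the part of $w$ left over after the
last group. By~(\ref{cut}),
$$\Lambda(w)\le4K\cdot\Lambda_1\cdot2KN\cdot4Kc_{k-1}=:c_k.$$
This completes the induction.
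\end{proof}

\section{A test for ordinary convergence}\label{sec:lcp}

The LCP property corresponds to the qualitative form of~(\ref{test}).

\begin{theorem}\label{thm:lcp}
Let $\Sigma\subset\R^{d\times d}$ be bounded, and let $\overline\cS$ be the
closure of $\cS(\Sigma)$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\Sigma$ is LCP.
\item[\rm(b)] $\overline\cS$ is bounded, and $BAx=x$ implies $Ax=x$ for all
$A,B\in\overline\cS$ and $x\in\R^d$.
\item[\rm(c)] All elements of $\overline\cS$ are paracontracting in a common
norm.
\end{itemize}
\end{theorem}

The norm will be the mean width of an orbit. The use of mean width as a Lyapunov
function is borrowed from the theory of self-contracted curves~\cite{MP,DDDL}.

\begin{proof}
Assume (a). By~\cite{BW}, the norms of the elements of $\overline\cS$ are
bounded by some $M$. Suppose that $BAx=x\ne Ax$. Given $\eta>0$, choose
$A_k,B_k\in\cS(\Sigma)$ with $|A_k-A|+|B_k-B|\le2^{-k}\eta$, and put
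$z_k:=B_kA_k\cdots B_1A_1x$. Then
$$|z_k-x|\le M\sum_{i=1}^k|B_iA_ix-x|\le M^2\eta|x|,$$
and so $|A_{k+1}z_k-Ax|\le(M^3+1)\eta|x|$. The points
$z_1,A_2z_1,z_2,A_3z_2,\dots$ occur in this order on one path of $\Sigma$. For
small $\eta$ that path diverges. Thus (a) implies~(b).

Assume (b). If $y$ and $z$ are limit points of a path of $\overline\cS$, then,
by compactness, $z=Ay$ and $y=Bz$ for some $A,B\in\overline\cS$. So $y=z$.
Hence $\overline\cS$ is LCP, and (a) holds.

To derive (c) from (b), adjoin the zero matrix to $\overline\cS$. The result is
a compact semigroup $\mathcal T$ that still has the property in~(b), and so is
LCP. Put
$$\|x\|:=\int_{|f|=1}\max_{B\in\mathcal T}\langle f,Bx\rangle\,df,$$
where $df$ is the uniform measure on the sphere. Since $0,I\in\mathcal T$, this
is a norm. For $A\in\mathcal T$ we have $\mathcal TAx\subset\mathcal Tx$, so
$\|Ax\|\le\|x\|$. Suppose that equality holds. Then these two compact sets have
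the same support function, hence the same convex hull. Therefore
$$x=\sum_{i=1}^m\lambda_iB_iAx,\qquad B_i\in\mathcal T,\quad\lambda_i>0,\quad
\sum_i\lambda_i=1.$$
Form a random path from $x$ by applying at each step, independently, the matrix
$B_iA$ with probability $\lambda_i$. Every point of this path has expectation
$x$. The path converges, and almost surely it uses each $B_iA$ infinitely often,
so its limit lies in the subspace $\bigcap_i\ker(I-B_iA)$. By bounded
convergence, $x$ lies in that subspace. Hence $B_1Ax=x$, and so $Ax=x$. This
proves~(c).

Finally, (c) implies (b), since $Ax\ne x$ gives $\|BAx\|\le\|Ax\|<\|x\|$.
\end{proof}

\begin{corollary}
The closed convex hull of a bounded LCP (RCP) set is an LCP (RCP) set.
\end{corollary}

\begin{proof}
If $\Sigma$ is LCP, then $\conv\overline\cS$ is a compact semigroup whose
elements are paracontracting in the norm of Theorem~\ref{thm:lcp}(c). By that
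theorem, it is LCP. For RCP sets, transpose.
\end{proof}

\section{Right products and insertions}\label{sec:right}

We return to matrices of the form~(\ref{triag}), with $0<s<d$. Write the
off-diagonal block as $B=L(I-C)$. When $I-C$ is invertible, $L$ is the matrix
$B(I-C)^{-1}$ of Holtz's test.

\begin{theorem}\label{thm:right}
Let $\Gamma\subset\R^{(d-s)\times(d-s)}$ be bounded. Consider the products
$$P_n:=A_1\cdots A_n,\qquad
A_n=\begin{bmatrix}I_s&L_n(I-C_n)\\0&C_n\end{bmatrix},\qquad C_n\in\Gamma.$$
\begin{itemize}
\item[\rm(i)] The sequence $(P_n)$ is bounded for all $(C_n)$ and all bounded
$(L_n)$ if and only if $\Gamma$ lies in the convex hull of a finite LCP set.
\item[\rm(ii)] The sequence $(P_n)$ converges for all $(C_n)$ and all convergent
$(L_n)$ if and only if $\Gamma$ is RCP and lies in the convex hull of a finite
LCP set.
\end{itemize}
\end{theorem}

\begin{proof}
The argument is of the kind used for Toeplitz summation methods. The lower right
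block of $P_n$ is $C_1\cdots C_n$, and the upper right block is
$$X_n=\sum_{k=1}^nL_kT_{k,n},\qquad T_{k,n}:=(I-C_k)C_{k+1}\cdots C_n.$$
The number $\sum_k|T_{k,n}x|$ is the length of the path obtained from $x$ by
applying $C_n,\dots,C_1$ in turn.

If $\Gamma$ lies in the convex hull of a finite LCP set, then, by
Theorem~\ref{thm:main}, this length is at most $c|x|$ for a fixed $c$. This
gives the sufficiency in~(i). If, in addition, $\Gamma$ is RCP and $L_n\to L$,
write
$$X_n=L(I-C_1\cdots C_n)+\sum_{k\le m}(L_k-L)T_{k,n}
+\sum_{m<k\le n}(L_k-L)T_{k,n}.$$
For fixed $m$, the first two terms converge as $n\to\infty$. The third has norm
at most $c\sup_{k>m}|L_k-L|$. So $(X_n)$ is a Cauchy sequence, which gives the
sufficiency in~(ii).

The RCP property is clearly necessary in~(ii). Suppose that $\Gamma$ does not
lie in the convex hull of a finite LCP set. By Theorem~\ref{thm:main}, it is not
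BV. So for each $m$ there are $C_1,\dots,C_n\in\Gamma$ and a unit vector $x$
with $\sum_k|T_{k,n}x|\ge m^2$. Choose $L_k$ of norm at most $1/m$ so that
$L_kT_{k,n}x=m^{-1}|T_{k,n}x|\,e_1$. The resulting string of $n$ factors has a
product whose upper right block has norm at least $m$.

Append these strings one after another, for $m=1,2,\dots$. Changing the sign of
all $L_k$ in the $m$th string changes the sign of its contribution to the upper
right block and leaves the contribution of the earlier strings unchanged. For one
of the two signs, that block therefore has norm at least $m$ at the end of the
string. With these signs, $L_n\to0$ while $(P_n)$ is unbounded.
\end{proof}

A uniformly contracting set is both BV and RCP, so (ii) contains the sufficiency
half of Holtz's theorem. The necessity half does not extend this far: for the
scalars $C_n=1-1/n$, the $X_n$ are the Ces\`aro means of the $L_n$.

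Holtz detects the RCP property by means of alternating products
$A_1A_2A_1A_2\cdots$, and condition~(\ref{test}) has a similar meaning. Take
$s=d-s$ and the alternating product with $L_1=0$ and $L_2=I$. The recursion
$X_n=X_{n-1}C_n+L_n(I-C_n)$ has a solution of period two starting at $X_0$
exactly when $X_0(I-C_1C_2)=I-C_2$. Such an $X_0$ with $|X_0|\le K$ exists
exactly when $|C_2x-x|\le K|C_1C_2x-x|$ for all $x$. Thus, if $\Gamma$ is a
bounded semigroup containing $I$, all the products in~(i) are bounded if and
only if these alternating recursions have uniformly bounded solutions of period
two.

\medskip
Finally, start from the empty product and repeatedly insert one factor from
$\Sigma$ at an arbitrary place, the two ends included. Call the resulting
sequence of products $(M_n)$ an {\em insertion sequence}.
Vladimirov~\cite[Theorem~5.2]{V} proved that, for a finite set that is both LCP
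and RCP, the sums $\sum_n|M_{n+1}-M_n|$ are bounded uniformly over all insertion
sequences. Convergence of all insertion sequences is called the CP property in
the introduction of~\cite{V}, and Section~8 of that paper conjectures that an
infinite bounded set is CP if and only if it is both LCP and RCP.

\begin{theorem}\label{thm:ins}
{\rm(i)} There is a compact set of orthogonal projections in $\R^{2\times2}$
that is both LCP and RCP but has a divergent insertion sequence.

{\rm(ii)} For a bounded set $\Sigma$, the following are equivalent: all left and
all right products converge absolutely; $\Sigma$ lies in the convex hull of a
finite set that is both LCP and RCP; every insertion sequence satisfies
$\sum_n|M_{n+1}-M_n|<\infty$.
\end{theorem}

\begin{proof}
(i) Let $E_\theta$ be the orthogonal projection onto the line at angle $\theta$,
and put
$$\Sigma:=\{E_\theta:\ \theta=j4^{-k},\ 0\le j\le2^k,\ k\ge1\}.$$
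The angles accumulate only at $0$, so $\Sigma$ is compact and countable. Along
any path, $|x_n-x_{n-1}|^2=|x_{n-1}|^2-|x_n|^2$. Hence the norms converge and
the steps tend to $0$. The set of limit points is therefore connected. It is
also countable, since its points have a common norm and lie on the given lines.
So it is a single point. Thus $\Sigma$ is LCP and, its elements being symmetric,
also RCP.

If $\theta_0=\theta_n=0$, then
$$E_{\theta_0}E_{\theta_1}\cdots E_{\theta_n}
=\Bigl(\prod_{i=1}^n\cos(\theta_i-\theta_{i-1})\Bigr)E_0.$$
Start with $E_0$. At stage $k=1,2,\dots$, first append
$(E_{2^{-k}}E_0)^{4^k}$ on the right, one factor at a time. This multiplies the
product by
$$\alpha_k:=(\cos2^{-k})^{2\cdot4^k},\qquad\alpha_k\to e^{-1}.$$
Then insert into each of the $2\cdot4^k$ new jumps the projections with the
intermediate angles $j4^{-k}$, $0<j<2^k$, in monotone order. This replaces
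$\alpha_k$ by
$$\beta_k:=(\cos4^{-k})^{2\cdot8^k}=1-O(2^{-k}).$$
Since $\beta:=\prod_k\beta_k>0$, the insertion sequence has the two distinct
limit points $\beta E_0$ and $e^{-1}\beta E_0$.

(ii) Suppose that $\Sigma$ and its transpose are both BV. By
Theorem~\ref{thm:main}, $\Sigma$ lies in an LCP polytope and in an RCP polytope.
Their intersection is a polytope whose vertices form a finite set that is both
LCP and RCP.

Next, suppose that $\Sigma\subset\conv\Phi$ for such a finite set $\Phi$. Given
an insertion sequence $(M_n)$, replace each factor, independently, by a random
element of $\Phi$ whose expectation is that factor. This produces a random
insertion sequence $(\widetilde M_n)$ of $\Phi$ with
$\mathbb E\widetilde M_n=M_n$. So
$$\sum_n|M_{n+1}-M_n|\le\mathbb E\sum_n|\widetilde M_{n+1}-\widetilde M_n|<\infty$$
by Vladimirov's uniform bound. The remaining implication holds because left and
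right products are insertion sequences.
\end{proof}

By Corollary~\ref{cor:fix}, the set in part~(i) is not BV. So the classes
described by Theorems~\ref{thm:main} and~\ref{thm:lcp}, which contain the same
finite sets, differ already for compact sets of $2\times2$ matrices.

\end{document}
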